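# Which risks keep convex learning tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we classify risk functions by the cost of minimizing them over convex Lipschitz losses in arbitrary dimension. Every non-constant Wasserstein-Lipschitz function of the loss distribution falls into one of three classes. At a fixed small accuracy, on parameter sets of radius $D$, risk-averse functions need $\Theta(D^2)$ gradient queries, even when they are not convex. All other monotone functions need $\Theta(D^2)$ examples but $\exp(\Theta(D^2))$ queries. Non-monotone functions admit no dimension-free sample bound. We also give a formula for the exponent in the middle class. At accuracy $\varepsilon$, it is $\Theta(D^2/\varepsilon)$ for smooth robust M-locations and $\Theta(D^2/\varepsilon^2)$ for trimmed means.

## 1 Introduction

When performance is measured by the mean loss, convex learning has a simple complexity theory. If the random loss $L(h)$ is convex and Lipschitz in $h$, and the parameter set $\mathcal H$ has radius $D$, then $O(D^2/\varepsilon^2)$ stochastic gradients give accuracy $\varepsilon$ in any dimension [19]. Many other summaries of the loss distribution now serve as objectives, including conditional value-at-risk, mean-variance, trimmed means, tilted means and M-locations. Each such summary $R$ defines a problem

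$$
\min_{h\in\mathcal H} R(L(h)). \tag{1}
$$

For some choices of $R$ this problem is convex. For the others, it is customary to settle for stationary points, or to assume that an empirical minimizer is available. Non-convexity alone does not show that a problem is hard, however. Here we determine which risks allow (1) to be solved globally at a dimension-free cost, and how that cost grows.

**Our approach.** We measure how far a risk can be *lowered* by adding mean-zero noise to the loss. Let $\Lambda(\varepsilon)$ be the smallest non-negative number such that noise of variance $v$ never lowers the risk by more than $\varepsilon+\Lambda(\varepsilon)v$.

For the upper bound, we approximate a monotone risk by a minimum of terms of the form "location plus deviation." The location is a target distribution, and the deviation is weakly convex with curvature $\Lambda(\varepsilon)$. A sub-gradient method with random example weights then finds a global near-minimizer with probability $\exp(-O(1+D^2\Lambda(\varepsilon)/\varepsilon))$, in any dimension. For the lower bound, we use an extremal choice of noise to build a cube whose vertices are all optimal. A convex penalty then spoils every vertex outside a hidden neighborhood.

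**Our contributions.** The main result is the following trichotomy (Theorem 6), shown here at a fixed small accuracy.

| Class of risk | Examples needed | Queries needed |
|---|---|---|
| Risk-averse | $\Theta(D^2)$ | $\Theta(D^2)$ |
| Monotone, not risk-averse | $\Theta(D^2)$ | $\exp(\Theta(D^2))$ |
| Not monotone | $\infty$ | $\infty$ |

In the middle class, the exponent has order $D^2\Lambda(\varepsilon)/\varepsilon$, up to a logarithmic factor in the argument of $\Lambda$. That logarithm disappears for all the examples in section 4. We also show that, unless $\mathrm P=\mathrm{NP}$, a monotone risk of explicit affine losses can be minimized to every fixed accuracy in polynomial time if and only if it is risk-averse (Theorem 8).

**Relation to existing literature.** Dimension-free query bounds are known for particular convex risks. These include conditional value-at-risk and $\chi^2$-robust objectives (Levy et al. [15]), and mean-semideviation (Jia et al. [12]). Cen et al. [6] compute points that are nearly undominated in second-order stochastic dominance. Uniform convergence bounds cover wider families of risks [4, 13, 14], but they do not bound the cost of global optimization. Moreover, uniform convergence over convex Lipschitz losses depends on the dimension [10, 23].

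For halfspaces with margin $\gamma$, proper learners with running time exponential in roughly $1/\gamma^2$ are known, with nearly matching conditional lower bounds [1, 8]. General global guarantees for Langevin methods are exponential in the dimension [20]. We are not aware of an earlier classification of all Lipschitz risks, or of matching query exponents for M-locations.

Several of our tools have precedents. Minimizing location plus deviation over a scalar location is the form of the optimized certainty equivalent [2]. Holland [11] uses such objectives as substitutes for M-locations, and obtains stationarity guarantees through weak convexity and the analysis of Davis and Drusvyatskiy [7]. Mao and Wang [17] represent risk-averse monetary risk measures as infima of convex ones, which corresponds to the zero-curvature case of Proposition 2. Our deviation is a proximal hull in the sense of [21]. Paying for an ideal drift with relative entropy is a standard device [3]. The lower bounds use the hiding arguments of Nemirovski and Yudin [19] and random-subset losses like those of Feldman [10].

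**Notation and terminology.** We write $[k]=\{1,\dots,k\}$ and $u_+=\max\{u,0\}$. The $1$-Wasserstein distance is denoted by $W$, and the Euclidean norm by $\|\cdot\|$. For $y,y'\in\mathbb R^b$, the empirical law of the entries of $y$ is $P_y$, and we use the normalized quantities

$$
\langle y,y'\rangle_b=\frac1b\sum_i y_iy_i',\qquad |y|_2^2=\langle y,y\rangle_b,\qquad |y|_1=\frac1b\sum_i|y_i|.
$$

The letter $C$ denotes a universal constant, and $\asymp$ hides positive constants depending only on $R$. Proofs of all numbered propositions and theorems are in the appendix.

## 2 Three classes of risk functions

A *risk* is a real function $R$ of probability laws on $[0,1]$. We write $R(X)$ for its value at the law of $X$, and assume that

$$
|R(X)-R(Y)|\le \mathbf E|X-Y| \tag{2}
$$

for every coupling. Any other finite Lipschitz constant can be removed by rescaling $R$.

We call $R$ *monotone* if $X\le Y$ implies $R(X)\le R(Y)$. Comparing with $\min\{X,Y\}$ shows that a monotone risk satisfies

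$$
R(X)\le R(Y)+\mathbf E(X-Y)_+. \tag{3}
$$

A *spread* is a pair $(X,Y)$ of $[0,1]$-valued random variables with $\mathbf E[Y\mid X]=X$. Following [22], we call $R$ *risk-averse* if it is monotone and $R(X)\le R(Y)$ for every spread. This is weaker than being monotone and convex. For instance, a minimum of risk-averse functions is again risk-averse.

To quantify a failure of risk aversion, define for $\lambda\ge0$ and $\varepsilon>0$

$$
\delta(\lambda)=\sup_{\text{spreads }(X,Y)}\left[R(X)-R(Y)-\lambda\,\mathbf E(Y-X)^2\right],
\qquad
\Lambda(\varepsilon)=\min\{\lambda\ge0:\delta(\lambda)\le\varepsilon\}. \tag{4}
$$

A monotone risk is risk-averse exactly when $\delta(0)=0$.

**Proposition 1 (Well-defined curvature).** *The supremum in (4) is attained. The function $\delta$ is non-negative, non-increasing and continuous, with $\delta(\lambda)\le1/(4\lambda)$ for $\lambda>0$. Hence $\Lambda(\varepsilon)$ exists and is at most $1/(4\varepsilon)$.*

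We next construct the objective used by our algorithm. Fix $\varepsilon\in(0,1]$, and set $\lambda=\Lambda(\varepsilon)$, $k=\lceil1/\varepsilon\rceil$ and $b=k^2$. Let $\mathcal Q$ be the set of laws $P_y$ with $y\in\{0,1/k,\dots,1\}^k$. For $Q\in\mathcal Q$ and $y\in\mathbb R^b$, define

$$
d_Q(y)=\min_{(I,Z)}\mathbf E(y_I-Z)_+,
\qquad
f_Q(y)=\inf_U\mathbf E\left[d_Q(y+U)+\lambda|U|_2^2\right]. \tag{5}
$$

The minimum is over couplings of a uniform index $I\in[b]$ with $Z\sim Q$. The infimum is over finitely supported mean-zero random vectors $U\in\mathbb R^b$.

**Proposition 2 (Location and deviation).** *Let $R$ be monotone. We have $|\mathcal Q|\le4^k$, and every law on $[0,1]$ is within $W$-distance $2\varepsilon$ of $\mathcal Q$. Each $Q\in\mathcal Q$ satisfies the following.*

*(a) The function $f_Q$ is non-decreasing in each coordinate, and $0\le f_Q(y)\le W(P_y,Q)$.*

*(b) For every $y\in\mathbb R^b$ there is a $w\in[0,1]^b$ such that*

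$$
f_Q(y+u)\ge f_Q(y)+\langle w,u\rangle_b-\lambda|u|_2^2\qquad\text{for all }u\in\mathbb R^b. \tag{6}
$$

*(c) For every $y\in[0,1]^b$, we have $R(P_y)\le R(Q)+f_Q(y)+\varepsilon$.*

In particular, $\min_{Q\in\mathcal Q}[R(Q)+f_Q(y)]$ is within $4\varepsilon$ of $R(P_y)$. In the other direction, a decrease in $\delta$ yields a family of losses on which the risk has a concave lower bound that is tight at the endpoints.

**Proposition 3 (Concave directions).** *Let $\lambda>0$ and $0<2\gamma\le\delta(\lambda)-\delta(2\lambda)$. There exist random variables $\bar Y,S$ with $\lambda\mathbf ES^2=\gamma$ such that $\bar Y-S$ and $\bar Y+S$ have the same law $P$ on $[0,1]$, and*

$$
R(\bar Y+rS)\ge R(P)+\gamma\,(1-\mathbf Er^2) \tag{7}
$$

*for every $[-1,1]$-valued random variable $r$ independent of $(\bar Y,S)$.*

## 3 Learning algorithm analysis

**How is the cost of learning measured?** A *problem of radius $D$* satisfies two assumptions.

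- **A1.** The set $\mathcal H\subset\mathbb R^d$ is known, compact and convex, and $\|h\|\le D$ on $\mathcal H$. The dimension $d$ is arbitrary.
- **A2.** For a random example $z$, the loss $L(\cdot;z):\mathcal H\to[0,1]$ is convex. It has a measurable choice of sub-gradients satisfying $\|L'(h;z)\|\le G(z)$ for all $h$, where $\mathbf EG(z)^2\le1$.

The learner knows $R$ and draws independent examples, which it accesses through queries. A *query* specifies a point $h$ and a drawn example $z$, and returns $L(h;z)$ and $L'(h;z)$. The learner has *accuracy $\varepsilon$* if, on every problem of radius $D$, its output $\hat h\in\mathcal H$ satisfies

$$
R(L(\hat h))\le\min_{h\in\mathcal H}R(L(h))+\varepsilon
$$

with probability at least $2/3$. Here the risk is evaluated on a fresh example, with $\hat h$ held fixed. Let $n(\varepsilon,D)$ and $q(\varepsilon,D)$ be the smallest worst-case numbers of examples and queries that permit accuracy $\varepsilon$. Clearly $n\le q$.

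---

**Algorithm 1.** Restarted sub-gradient method with random weights.

**Inputs:** $\varepsilon\in(0,1]$ and $D\ge1$. With $\lambda,b,\mathcal Q$ as in section 2, set

$$
s=1+2\lambda,\qquad \alpha=\varepsilon/s^2,\qquad T=\lceil D^2s^2/\varepsilon^2\rceil,\qquad N=\lceil12\exp(320\lambda D^2/\varepsilon)\rceil.
$$

1. Draw examples $z_{t,i}$ for $t\in[T]$ and $i\in[b]$. All runs share these examples.
2. For each $Q\in\mathcal Q$, make $N$ independent runs, each starting at the projection $h_1=\Pi_{\mathcal H}(0)$. At step $t$, query $y_{t,i}=L(h_t;z_{t,i})$ and $g_{t,i}=L'(h_t;z_{t,i})$. Take the minimum-norm $w_t\in[0,1]^b$ satisfying (6) at $y_t$, draw $\xi_t\sim\mathrm{Normal}(0,I_b)$, and set
$$
h_{t+1}=\Pi_{\mathcal H}\Big[h_t-\frac{\alpha}{b}\sum_{i=1}^b\big(w_{t,i}+s\sqrt b\,\xi_{t,i}\big)g_{t,i}\Big]. \tag{8}
$$
Each run proposes one candidate $h_\tau$, with $\tau$ uniform on $[T]$.
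3. Draw $\lceil\log(40N|\mathcal Q|)/(2\varepsilon^2)\rceil$ fresh examples.

**Return:** the candidate whose empirical loss distribution on the fresh examples has the smallest risk.

---

**Global guarantees and their limits.** One algorithm covers all monotone risks.

**Theorem 4 (Upper bound).** *Let $R$ be monotone. Algorithm 1 has accuracy $100\varepsilon$. It uses at most $CD^2/\varepsilon^6$ examples, and the number of queries is at most*

$$
D^2\exp\left(\frac{C\,(1+D^2\Lambda(\varepsilon))}{\varepsilon}\right).
$$

**Theorem 5 (Lower bound).** *Let $R$ be monotone, and let $\lambda,\varepsilon>0$ satisfy $8\varepsilon\le\delta(\lambda)-\delta(2\lambda)$. Then*

$$
q(\varepsilon,D)+1\ge\frac12\exp\left(\frac{\lambda D^2}{32\varepsilon}\right).
$$

Together with two sample lower bounds, these give the classification.

**Theorem 6 (Trichotomy).** *For every non-constant risk $R$ there is an $\varepsilon_0>0$ such that the following holds for all $0<\varepsilon\le\varepsilon_0$ and $D\ge1$.*

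1. *If $R$ is risk-averse, then $n(\varepsilon,D)$ and $q(\varepsilon,D)$ are both $\Theta(D^2)$, with constants depending on $R$ and $\varepsilon$.*

2. *If $R$ is monotone but not risk-averse, then $n(\varepsilon,D)=\Theta(D^2)$ in the same sense. With $J=\lceil\log_2(1/\varepsilon)\rceil$ and constants $c_R,C_R>0$ depending only on $R$,*
$$
\frac{c_RD^2}{\varepsilon}\le\frac{D^2\Lambda(16J\varepsilon)}{64\,\varepsilon}\le\log q(\varepsilon,D)\le\frac{C_RD^2\Lambda(\varepsilon/100)}{\varepsilon}. \tag{9}
$$
*If $\delta$ vanishes at some finite point, then $\log q\asymp D^2/\varepsilon$. If $\delta(\lambda)\asymp\lambda^{-a}$ as $\lambda\to\infty$, then $\log q\asymp D^2/\varepsilon^{1+1/a}$.*

3. *If $R$ is not monotone, then $n(\varepsilon,D)=q(\varepsilon,D)=\infty$.*

*Remark 7 (Scope).* The table in section 1 remains valid if A2 is strengthened to $G\le1$, as noted in the proofs. In the risk-averse class we determine the dependence on $D$ only. Our dependence on $\varepsilon$ is crude there, and specialized methods do much better for particular convex risks [12, 15]. Discontinuous risks such as the exact median fall outside (2).

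**Implications for running time.** The same boundary appears without an oracle. In the *explicit problem*, the input is a rational polytope $\mathcal H$, given by inequalities, and rational affine losses $L_1,\dots,L_n:\mathcal H\to[0,1]$. The objective is the risk of their empirical distribution.

**Theorem 8 (Polynomial-time dichotomy).** *Fix a monotone risk $R$. If $R$ is risk-averse, then for every fixed $\varepsilon>0$, an $\varepsilon$-optimal point of the explicit problem can be found in polynomial time. Otherwise, there is an $\varepsilon>0$ for which finding such a point is NP-hard.*

**Key points in the proof of Theorem 4.** The objective can curve downward only along the sampled gradients, and these are the directions in which (8) injects noise. A learner who knew a minimizer could shift the mean of $\xi_t$ to cancel this curvature. The usual sub-gradient inequality bounds both the error of that ideal run and the total squared size of its shifts. The second bound controls the relative entropy between the ideal and actual runs. This gives a lower bound on the success probability of an actual run in which the dimension does not appear.

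## 4 Analysis of specific risks

We rescale each risk so that (2) holds. This changes only constants.

**M-locations.** Let $\psi\in C^2[-1,1]$, with $\psi(0)=0$ and $\psi'>0$. Define $M(X)$ as the root $\theta\in[0,1]$ of $\mathbf E\psi(X-\theta)=0$. This risk is monotone, and Lipschitz with constant $\max\psi'/\min\psi'$. If $\psi$ is convex, Jensen's inequality shows that $M$ is risk-averse.

Otherwise, $\psi''(a)<0$ for some $0<|a|<1$. Choose $\theta$ so that $\theta$ and $\theta+a$ lie in $(0,1)$. Let $X$ have one atom at $\theta+a$ and one on the other side of $\theta$, weighted so that $M(X)=\theta$. Splitting the first atom equally into $\theta+a\pm t$ lowers $M$ for small $t$, so $M$ is not risk-averse. On the other hand, Taylor's theorem shows that every spread satisfies

$$
M(X)-M(Y)\le\frac{\max|\psi''|}{2\min\psi'}\,\mathbf E(Y-X)^2.
$$

Thus $\delta$ vanishes at a finite point, and $\log q\asymp D^2/\varepsilon$.

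An odd convex function is linear, so the mean is the only symmetric M-location of this kind whose cost is polynomial in $D$. At any fixed scale, the exponential rate applies to $\psi=\arctan$ and to Catoni's function $\operatorname{sign}(u)\log(1+|u|+u^2/2)$ [4, 5]. It also applies to tilted risks [16] with tilt $t<0$, for which $\psi(u)=(e^{tu}-1)/t$.

**Trimmed and rank-weighted means.** Let $R(X)=\int_0^1F_X^{-1}(u)w(u)\,du$, with $w$ bounded and non-negative. Suppose that $w$ is not almost everywhere equal to a non-decreasing function, as happens when the largest losses are trimmed. Then there are two adjacent intervals of equal length such that the left one carries more weight.

Let the quantile function of $X$ equal $1/2$ on these intervals, $0$ before them and $1$ after them. Splitting the middle atom equally between $0$ and $1$ lowers the risk by some $\Delta>0$. Scaling this spread by $t\in[0,1]$ gives $\delta(\lambda)\ge t\Delta-\lambda t^2$. With Proposition 1, we obtain $\delta(\lambda)\asymp1/\lambda$ for large $\lambda$, and hence $\log q\asymp D^2/\varepsilon^2$.

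**Intermediate exponents.** For $1<p<2$, take $R(X)=\mathbf E[2X-|X-1/2|^p]/4$. The integrand is non-decreasing and has a $(p-1)$-Hölder derivative. A spread of variance $v$ therefore lowers $R$ by $O(v^{p/2})$, and splitting an atom at $1/2$ attains this order. Hence $\delta(\lambda)\asymp\lambda^{-p/(2-p)}$ and $\log q\asymp D^2/\varepsilon^{2/p}$.

**Mean-variance.** Let $R(X)=\mathbf EX+\eta\operatorname{var}X$ with $\eta\ge0$. Spreads cannot lower this risk, and its derivative in direction $U$ is $\mathbf E[(1+2\eta(X-\mathbf EX))U]$. It is therefore risk-averse for $\eta\le1/2$. For $\eta>1/2$, a Bernoulli variable with mean just below $1$ has larger risk than the constant $1$. At $\eta=1/2$, the family passes directly from the first class to the third.

## A Overview of appendix contents

Section B collects the standard facts that we use. Section C gives the proofs in the order of the main text.

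## B Background and setup

**Wasserstein distance.** On $[0,1]$, the distance $W$ equals the $L_1$ distance between distribution functions, and also the $L_1$ distance between quantile functions. It metrizes weak convergence. If $P_m$ is the empirical law of $m$ independent draws from $P$, then

$$
\mathbf E\,W(P_m,P)\le\frac1{2\sqrt m},\qquad \mathbf P\{W(P_m,P)>\varepsilon\}\le2e^{-2m\varepsilon^2}. \tag{10}
$$

The first bound follows by integrating the standard deviation of the empirical distribution function. The second follows from the Dvoretzky–Kiefer–Wolfowitz inequality [18], which gives the same tail bound for the uniform distance between distribution functions.

**Change of measure.** For probability measures $\mu,\nu$ and an event $A$, data processing gives $\mathrm{KL}(\nu\|\mu)\ge\nu(A)\log(1/\mu(A))-\log2$. Consequently,

$$
\nu(A)\ge\tfrac12\quad\Longrightarrow\quad\mu(A)\ge\tfrac14\exp(-2\,\mathrm{KL}(\nu\|\mu)). \tag{11}
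$$

**Gap satisfiability.** Consider CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. There is a $\zeta>0$ for which it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\zeta$ of the clauses [9].

## C Detailed proofs

### C.1 Proofs for section 2

*Proof of Proposition 1.* The function $\delta$ is a supremum of affine functions with slopes in $[-1,0]$, so it is non-increasing and continuous. Taking $X=Y$ shows that $\delta\ge0$. For a spread with $v=\mathbf E(Y-X)^2$, (2) bounds the bracket in (4) by $\sqrt v-\lambda v\le1/(4\lambda)$.

A law on $[0,1]^2$ is the law of a spread exactly when $\mathbf E[(Y-X)\phi(X)]=0$ for all continuous $\phi$. These laws form a weakly compact set. The bracket in (4) is weakly continuous, so the supremum is attained. ∎

*Proof of Proposition 2.* Counting multisets gives $|\mathcal Q|=\binom{2k}{k}\le4^k$. Given any law, replace its quantile function by its midpoint value on each of $k$ equal intervals. The oscillations on these intervals sum to at most one, so the $L_1$ error is at most $1/k$. Rounding the values to the grid adds at most $1/k$.

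(a) The function $d_Q$ is non-negative, non-decreasing and $1$-Lipschitz in $|\cdot|_1$. Translations, averages, addition of non-negative constants and infima preserve these properties, so $f_Q$ has them too. Taking $U=0$ gives $f_Q(y)\le d_Q(y)\le W(P_y,Q)$.

(b) Since $\mathbf E|y+U|_2^2=|y|_2^2+\mathbf E|U|_2^2$, we have

$$
f_Q(y)+\lambda|y|_2^2=\inf_{V:\ \mathbf EV=y}\mathbf E\left[d_Q(V)+\lambda|V|_2^2\right],
$$

where $V$ is finitely supported. The right-hand side is a convex envelope, and is finite on $\mathbb R^b$. Take a sub-gradient at $y$ with respect to $\langle\cdot,\cdot\rangle_b$ and subtract $2\lambda y$. The resulting vector $w$ satisfies (6).

Now put $u=\pm te_i$ in (6) and let $t\downarrow0$. The Lipschitz property gives $w_i\le1$, and monotonicity gives $w_i\ge0$.

(c) Fix an admissible $U$. Given $U$, draw $(I,Z)$ from a coupling that attains $d_Q(y+U)$. Then $I$ is uniform and independent of $U$, and $Z\sim Q$. Define

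$$
X=y_I,\qquad V=y_I+U_I,\qquad Y=\min\{1,V_+\},\qquad X'=\mathbf E[Y\mid I].
$$

The pair $(X',Y)$ is a spread. Since $X$ is a function of $I$ with values in $[0,1]$,

$$
\mathbf E(Y-X')^2\le\mathbf E(Y-X)^2\le\mathbf E(V-X)^2=\mathbf E|U|_2^2.
$$

Also $X-X'=\mathbf E[V-Y\mid I]\le\mathbf E[(V-1)_+\mid I]$. Using (3) twice and $\delta(\lambda)\le\varepsilon$ once, we get

$$
\begin{aligned}
R(X)&\le R(X')+\mathbf E(V-1)_+,\\
R(X')&\le R(Y)+\lambda\mathbf E|U|_2^2+\varepsilon,\\
R(Y)&\le R(Q)+\mathbf E(Y-Z)_+.
\end{aligned}
$$

Because $Z\in[0,1]$, we have $(V-1)_++(Y-Z)_+=(V-Z)_+$, whose mean is $\mathbf E\,d_Q(y+U)$. Add the three inequalities and take the infimum over $U$. ∎

*Proof of Proposition 3.* Let $(X,Y)$ attain $\delta(\lambda)$. Write $v=\mathbf E(Y-X)^2$, and let $P$ be the law of $Y$. Using the same spread in the definition of $\delta(2\lambda)$ gives $\delta(2\lambda)\ge\delta(\lambda)-\lambda v$. Hence $p=2\gamma/(\lambda v)$ lies in $(0,1]$.

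Toss an independent coin. With probability $p$, let $Y'$ be a conditionally independent copy of $Y$ given $X$, and otherwise let $Y'=Y$. Put $\bar Y=(Y+Y')/2$ and $S=(Y'-Y)/2$. Both $\bar Y\pm S$ have law $P$, and

$$
\mathbf ES^2=pv/2=\gamma/\lambda,\qquad \mathbf E[\bar YS]=0.
$$

Only the law of $\bar Y+rS$ matters, so we may take $r$ independent of $(X,Y,Y')$. Then $(X,\bar Y+rS)$ is a spread, and

$$
\mathbf E(\bar Y+rS-X)^2=\mathbf E\bar Y^2+\mathbf Er^2\,\mathbf ES^2-\mathbf EX^2=v-(1-\mathbf Er^2)\,\mathbf ES^2.
$$

The bracket in (4) for this spread cannot exceed its value at $(X,Y)$. Rearranging gives (7). ∎

### C.2 Proofs for section 3

*Proof of Theorem 4.* By (2) and A2, the objective is continuous, so it has a minimizer $h^*$ with value $R^*$. Fix $Q\in\mathcal Q$ within distance $2\varepsilon$ of the law of $L(h^*)$. Let $F(h)$ be the expectation of $f_Q$ at the vector of losses of $h$ on a fresh batch of $b$ examples. Proposition 2 and (10) give

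$$
F\ge0,\qquad F(h^*)\le\tfrac52\varepsilon,\qquad R(L(h))\le R^*+F(h)+\tfrac72\varepsilon. \tag{12}
$$

We analyze one run with this $Q$.

*Step 1: a pointwise inequality.* Define

$$
y^*_{t,i}=L(h^*;z_{t,i}),\qquad a_{t,i}=\langle g_{t,i},h_t-h^*\rangle,\qquad c_{t,i}=\min\{a_{t,i},1\}.
$$

Convexity and the range of the loss imply $-1\le y_{t,i}-y^*_{t,i}\le c_{t,i}\le1$. We also have $c_{t,i}\le a_{t,i}$ and $c_{t,i}^2\le c_{t,i}a_{t,i}$. By monotonicity of $f_Q$ and (6),

$$
f_Q(y_t^*)\ge f_Q(y_t-c_t)\ge f_Q(y_t)-\langle w_t,c_t\rangle_b-\lambda|c_t|_2^2.
$$

Since $w_t\ge0$, it follows that

$$
f_Q(y_t)-f_Q(y_t^*)+\lambda|c_t|_2^2\le\langle w_t+2\lambda c_t,a_t\rangle_b. \tag{13}
$$

*Step 2: the ideal run.* Consider the recursion (8) with

$$
\xi_t=\xi_t'+\frac{2\lambda}{s\sqrt b}\,c_t,
$$

where the $\xi_t'$ are independent standard normal vectors, independent of the data. Write $\widetilde{\mathbf E}$ for expectation in this run. Its update direction is

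$$
V_t=\frac1b\sum_i(w_{t,i}+2\lambda c_{t,i})g_{t,i}+\frac{s}{\sqrt b}\sum_i\xi'_{t,i}g_{t,i}.
$$

The second term has conditional mean zero, and $|w_{t,i}+2\lambda c_{t,i}|\le s$. Thus A2 gives $\widetilde{\mathbf E}\|V_t\|^2\le2s^2$. Projection is non-expansive, so $\|h_1-h^*\|\le D$ and

$$
\|h_{t+1}-h^*\|^2\le\|h_t-h^*\|^2-2\alpha\langle V_t,h_t-h^*\rangle+\alpha^2\|V_t\|^2.
$$

Taking expectations and summing yields

$$
\sum_{t=1}^T\widetilde{\mathbf E}\langle w_t+2\lambda c_t,a_t\rangle_b\le\frac{D^2}{2\alpha}+\alpha Ts^2\le\tfrac32\varepsilon T.
$$

The $t$-th batch is independent of $h_t$. Combining the last bound with (12) and (13), we obtain

$$
\sum_{t=1}^T\widetilde{\mathbf E}\left[F(h_t)+\lambda|c_t|_2^2\right]\le4\varepsilon T. \tag{14}
$$

Both terms in the bracket are non-negative.

*Step 3: the actual runs.* Condition on the training data. Let $K$ be the relative entropy of the ideal law of $(\xi_1,\dots,\xi_T,\tau)$ with respect to the actual law. Each $c_t$ is determined by the data and $\xi_1,\dots,\xi_{t-1}$. The chain rule and the formula for a Gaussian shift therefore give

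$$
\mathbf EK=\frac{2\lambda^2}{s^2}\sum_{t=1}^T\widetilde{\mathbf E}|c_t|_2^2\le\frac{8\lambda\varepsilon T}{s^2}\le\frac{16\lambda D^2}{\varepsilon},
$$

where we used (14) and $T\le2D^2s^2/\varepsilon^2$.

Let $A=\{F(h_\tau)\le80\varepsilon\}$. By (14), the ideal probability of $A^c$ is at most $1/20$. Two applications of Markov's inequality show that, with probability at least $4/5$ over the data, the conditional ideal probability of $A$ is at least $1/2$ and $K\le160\lambda D^2/\varepsilon$.

For such data, (11) shows that an actual run satisfies $A$ with probability at least $\frac14\exp(-320\lambda D^2/\varepsilon)$. The runs are conditionally independent, so all $N$ fail with probability at most $e^{-3}<1/20$.

*Step 4: selection and cost.* By (10) and a union bound, all validation risks are accurate to within $\varepsilon$ with probability at least $19/20$. By (12), the output therefore has excess risk at most $(80+\frac72+2)\varepsilon\le100\varepsilon$, with probability at least $7/10$.

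Since $\lambda\le1/(4\varepsilon)$, training uses $Tb=O(D^2/\varepsilon^6)$ examples, and validation uses $O(D^2/\varepsilon^4)$. Each example is queried at most $N|\mathcal Q|$ times, which gives the query bound. ∎

*Proof of Theorem 5.* Apply Proposition 3 with $\gamma=4\varepsilon$. Put $\sigma^2=\mathbf ES^2=4\varepsilon/\lambda$ and $m=\lfloor D^2/\sigma^2\rfloor$. If $m<4$, the claimed lower bound is less than one, so assume $m\ge4$. Take $\mathcal H=[-\sigma,\sigma]^m$ and write $u=h/\sigma$.

*Step 1: the problems.* For a hidden vertex $\omega\in\{\pm1\}^m$, define

$$
\beta_\omega(u)=\max_{\nu\in\{\pm1\}^m:\ \langle\nu,\omega\rangle\le m/2}\left(\frac{2\langle\nu,u\rangle}{m}-1\right)_+.
$$

This function is convex, $(2/\sqrt m)$-Lipschitz and $[0,1]$-valued on the cube, with $\beta_\omega(\omega)=0$. An example consists of $(\bar Y,S)$ and an independent uniform index $I\in[m]$. Its loss is

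$$
L_\omega(h)=\bar Y+\max\big\{u_IS,\ (\beta_\omega(u)-1)|S|\big\}.
$$

The loss is convex and lies between $\bar Y-|S|$ and $\bar Y+|S|$. It is $(|S|/\sigma)$-Lipschitz in $h$, so A1 and A2 hold. At $u=\omega$ it has law $P$, so the minimal risk is at most $R(P)$.

*Step 2: uninformative points.* With $\operatorname{sign}(0)=1$, call $u$ *uninformative* if $\langle\operatorname{sign}(u),\omega\rangle\le m/2$. Write $\rho=\frac1m\sum_j|u_j|$. At an uninformative point,

$$
\beta_\omega(u)=\beta_0(u):=(2\rho-1)_+.
$$

The vector $(2/m)\operatorname{sign}(u)\mathbf 1\{\rho>1/2\}$ is a sub-gradient of both functions there. Use this sub-gradient, and break ties in the maximum defining the loss in favor of the first term. At uninformative points, the oracle then answers exactly as it does for the problem built from $\beta_0$.

Such points are also suboptimal. Let $r_j$ be $u_j$ clipped to $[-(1-\beta_0(u)),\,1-\beta_0(u)]$. Checking the two signs of $u_IS$ shows that $L_\omega(h)\ge\bar Y+r_IS$. Moreover,

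$$
\mathbf Er_I^2\le\mathbf E|r_I|\le\min\{\rho,\,2-2\rho\}\le\tfrac23.
$$

Monotonicity and (7) give $R(L_\omega(h))\ge R(P)+4\varepsilon/3$. An uninformative output is therefore not $\varepsilon$-optimal.

*Step 3: hiding the vertex.* Draw $\omega$ uniformly, and consider a learner making at most $q$ queries. Fix its randomness and the examples, and run it on the problem built from $\beta_0$. Its queries and output are independent of $\omega$. By Hoeffding's inequality, each is informative with probability at most $e^{-m/8}$.

If none is informative, the learner behaves identically on $L_\omega$ and fails. Hence accuracy $\varepsilon$ requires $(q+1)e^{-m/8}\ge2/3$. The result follows from $m\ge\lambda D^2/(4\varepsilon)-1$ and $\frac23e^{-1/8}>\frac12$.

Finally, since $|S|\le1/2$, one can instead take $\sigma=1/2$ and $m=\lfloor4D^2\rfloor$. For $D\ge1$, this gives $q+1\ge\frac23e^{\lfloor4D^2\rfloor/8}$ with $G\le1$, as used in Remark 7. ∎

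*Proof of Theorem 6.* We first establish the two sample lower bounds. Both have $G\le1$, and both hold even if the learner sees each sampled loss function in full.

*Monotone risks.* Since $R$ is non-constant, $\Delta=R(1)-R(0)$ is positive. Let $m=\lfloor D^2\rfloor$, and let $\mathcal H$ be a product of $m$ probability simplices in $\mathbb R^B$. Draw a hidden $a\in[B]^m$ uniformly. For a uniform index $I\in[m]$, set $L(h)=1-h_{I,a_I}$.

The minimal risk is $R(0)$. With $A=\frac1m\sum_j\hat h_{j,a_j}$, (2) gives $R(L(\hat h))\ge R(1)-A$. After $n$ examples, at most $n$ coordinates of $a$ have been revealed, and the others remain uniform. Thus $\mathbf EA\le n/m+1/B$.

For $\varepsilon\le\Delta/2$, success requires $A\ge\Delta/2$, so $\mathbf EA\ge\Delta/3$. Letting $B\to\infty$ gives $n\ge\Delta m/3\ge\Delta D^2/6$.

Risk-averse functions have $\Lambda\equiv0$. Theorem 4 and $n\le q$ now prove part 1, and also the sample bound in part 2.

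*Non-monotone risks.* Choose $X\le Y$ with $\Delta=R(X)-R(Y)>0$, and set $p=\Delta/4$. Let $\mathcal H$ be the probability simplex in $\mathbb R^B$, and draw a hidden $a\in[B]$ uniformly. An example consists of $(X,Y)$ and an independent random set $A\subset[B]$. This set contains $a$, and contains each other index independently with probability $p$. Define the convex loss

$$
L(h)=X+(Y-X)\max_{j\in A}h_j.
$$

At the vertex $e_a$ the risk is $R(Y)$. At any $h$, we have $\mathbf E|L(h)-X|\le h_a+p$. For $\varepsilon\le\Delta/4$, success therefore requires $\hat h_a\ge\Delta/2$.

Given $n$ examples, $a$ is uniform on the intersection of the $n$ sampled sets. The size of that intersection is distributed as $1+\mathrm{Bin}(B-1,p^n)$. Hence

$$
\mathbf E\hat h_a\le\mathbf E\frac1{1+\mathrm{Bin}(B-1,p^n)}\le\frac1{Bp^n}.
$$

For any fixed $n$, this tends to zero as $B\to\infty$, which proves part 3.

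*The exponent in part 2.* Here $\delta(0)>0$, so by continuity $\delta(\lambda_0)>0$ for some $\lambda_0>0$. Thus $\Lambda(t)\ge\lambda_0$ for all small $t$. This gives the first inequality in (9). It also lets us absorb the terms $2\log D$ and $C/\varepsilon$ in the logarithm of the bound from Theorem 4, which gives the last inequality.

For the middle inequality, put $\lambda=\Lambda(16J\varepsilon)$. For small $\varepsilon$ we have $\lambda\ge\lambda_0$, so $\delta(\lambda)=16J\varepsilon$ by continuity. For small $\varepsilon$, Proposition 1 also gives

$$
\delta(2^J\lambda)\le\frac{\varepsilon}{4\lambda_0}\le\frac{\delta(\lambda)}2.
$$

By telescoping, some $0\le j<J$ satisfies $\delta(2^j\lambda)-\delta(2^{j+1}\lambda)\ge8\varepsilon$. Theorem 5 at $2^j\lambda\ge\lambda$ yields $q+1\ge\frac12\exp(\lambda D^2/(32\varepsilon))$. Since $\lambda D^2/\varepsilon\ge\lambda_0/\varepsilon$ is large, this implies $\log q\ge\lambda D^2/(64\varepsilon)$.

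If $\delta$ vanishes at a finite point, then $\Lambda$ is bounded, and (9) gives $\log q\asymp D^2/\varepsilon$. If $\delta(\lambda)\asymp\lambda^{-a}$, then $\Lambda(t)\asymp t^{-1/a}$. In this case a constant $J$ satisfies $\delta(2^J\lambda)\le\delta(\lambda)/2$ for all large $\lambda$. Repeating the telescoping argument with that $J$ gives the last claim. ∎

*Proof of Theorem 8.* Suppose first that $R$ is risk-averse. For each $Q\in\mathcal Q$, minimize

$$
\frac1n\sum_{i=1}^n\big(L_i(h)-\mathbf E[Z\mid I=i]\big)_+
$$

over $h\in\mathcal H$ and couplings of a uniform $I\in[n]$ with $Z\sim Q$. This is a linear program of polynomial size. Denote its value by $v_Q$ and an optimal point by $h_Q$.

The pair $(\mathbf E[Z\mid I],Z)$ is a spread, so (3) shows that $h_Q$ has risk at most $R(Q)+v_Q$. If $Q$ is within $2\varepsilon$ of an optimal loss distribution, then $R(Q)+v_Q\le R^*+4\varepsilon$, where $R^*$ is the minimal risk. For fixed $R$ and $\varepsilon$, the finitely many numbers $R(Q)$ can be stored to precision $\varepsilon$. Minimizing the stored value plus $v_Q$ gives excess risk at most $6\varepsilon$. Rescaling $\varepsilon$ proves the first claim.

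Now suppose that $R$ is not risk-averse. The function $\delta$ is positive near zero and tends to zero at infinity, so $\delta(\lambda)>\delta(2\lambda)$ for some $\lambda>0$. Fix $\gamma,\bar Y,S,P$ from Proposition 3, and fix $0<\varepsilon<8\gamma\zeta/81$.

Take a formula on $m$ variables as in section B. Represent literals by $\pm u_j$, and let $\mathcal H$ consist of those $u\in[-1,1]^m$ for which the three literals of each clause sum to at least $-1$. Use the affine losses $\bar Y+u_IS$, with $I$ uniform on $[m]$.

To obtain a finite input, replace $(\bar Y-S,\bar Y+S)$ by a uniform draw from a fixed finite list of rational pairs in $[0,1]^2$. The list can be chosen so that, under some coupling, the expected maximum coordinate error is at most $\varepsilon$. By (2), every objective value changes by at most $\varepsilon$.

If the formula is satisfiable, some vertex is feasible and has risk at most $R(P)+\varepsilon$. By (7), every $\varepsilon$-optimal $u$ then satisfies

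$$
\frac1m\sum_j(1-u_j^2)\le\frac{3\varepsilon}{\gamma}<\frac{8\zeta}{27}.
$$

In the other case, for any feasible $u$, the assignment $\operatorname{sign}(u)$ violates at least $5\zeta m/3$ clauses. A violated clause has three non-positive literals with sum at least $-1$, so it contains a variable with $|u_j|\le1/3$. Each variable occurs five times, so there are at least $\zeta m/3$ such variables. The displayed average is therefore at least $8\zeta/27$. Computing this average at an $\varepsilon$-optimal point distinguishes the two cases. ∎

## References

1. S. Ben-David and H. U. Simon. Efficient learning of linear perceptrons. *NIPS*, 2000.
2. A. Ben-Tal and M. Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. *Mathematical Finance*, 2007.
3. M. Boué and P. Dupuis. A variational representation for certain functionals of Brownian motion. *Annals of Probability*, 1998.
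4. C. Brownlees, E. Joly and G. Lugosi. Empirical risk minimization for heavy-tailed losses. *Annals of Statistics*, 2015.
5. O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP, Probabilités et Statistiques*, 2012.
6. S. Cen, J. Mei, H. Dai, D. Schuurmans, Y. Chi and B. Dai. Beyond expectations: learning with stochastic dominance made practical. arXiv:2402.02698, 2024.
7. D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.
8. I. Diakonikolas, D. Kane and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. *NeurIPS*, 2019.
9. U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.
10. V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. arXiv:1608.04414, 2016.
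11. M. J. Holland. Learning with risks based on M-location. arXiv:2012.02424, 2020.
12. Z. Jia, G. Lan and Z. Zhang. Nearly optimal $L_p$ risk minimization. arXiv:2407.15368, 2024.
13. J. Lee, S. Park and J. Shin. Learning bounds for risk-sensitive learning. *NeurIPS*, 2020.
14. L. Leqi, A. Huang, Z. Lipton and K. Azizzadenesheli. Supervised learning with general risk functionals. *ICML*, 2022.
15. D. Levy, Y. Carmon, J. Duchi and A. Sidford. Large-scale methods for distributionally robust optimization. arXiv:2010.05893, 2020.
16. T. Li, A. Beirami, M. Sanjabi and V. Smith. Tilted empirical risk minimization. *ICLR*, 2021.
17. T. Mao and R. Wang. Risk aversion in regulatory capital principles. *SIAM Journal on Financial Mathematics*, 2020.
18. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.
19. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
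20. M. Raginsky, A. Rakhlin and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*, 2017.
21. R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.
22. M. Rothschild and J. Stiglitz. Increasing risk: I. A definition. *Journal of Economic Theory*, 1970.
23. S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.
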